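# Size-Free Inference in Nonparametric Tree Graphical Models via Self-Correcting Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that inference on a nonparametric tree graphical model can be learned from a number of training pairs per edge that is independent of the size and depth of the tree, provided a small random fraction of the nodes is revealed at test time. We assume bounded degree, a compact domain, and edge density ratios with Lipschitz logarithms. Distant evidence may remain strongly informative. For any target node and evidence set, our linear-time algorithm also sees each node with probability $\varepsilon$. Its mean squared loss in feature space exceeds by at most $\varepsilon$ that of exact inference with the true model and the original evidence. If the tree is unknown, $O(\log n)$ joint samples of its $n$ variables suffice. The sample size is superpolynomial in $1/\varepsilon$, and we prove that this is unavoidable with pairwise data. We also prove that nearly $n$ pairs per edge can be needed without the revealed nodes, and that uncorrected message passing can fail even with them.

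## 1 Introduction

Tree graphical models let us assemble a large distribution from small pieces. Song, Gretton & Guestrin (2010) showed that the pieces can be learned nonparametrically, each from its own sample of pairs, and then combined by *kernel belief propagation*. Every learned edge contributes an error, however. Their guarantee multiplies the error of one edge by $\sum_i R^{h_i}$, where $h_i$ is the depth of node $i$ and $R$ depends on the model. It is natural to ask whether each edge must really be learned more accurately as the tree grows.

In this paper, we show that the answer depends on a small amount of randomness in the evidence. We work with trees of bounded degree on $n$ nodes, a compact domain, and positive, log-Lipschitz edge density ratios. If only a prescribed set of nodes is observed, any method may need nearly $n$ pairs per edge. Now suppose each node is also revealed with probability $\varepsilon$. Then a *constant* number of pairs per edge suffices to predict any given node as well, up to $\varepsilon$, as an oracle that knows the model and sees the prescribed set.

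The obstacle is that belief propagation can amplify a small systematic bias at every level. We derive *self-correcting belief propagation*, which uses the revealed nodes to measure this bias during inference and to cancel it to first order. The remaining error obeys a quadratic recursion, as in von Neumann's (1956) theory of reliable computation. Once every edge is estimated to a fixed accuracy, the error stays bounded at all depths.

We give two applications. When nodes are observed independently at a known rate, the algorithm approximates the exact belief itself at most rates. When the tree is unknown, $O(\log n)$ joint samples suffice, however many variables are conditioned on. All guarantees are averages over evidence drawn from the model. The constants are far too large for practical use, and our lower bounds show that some of this cost is inherent.

## 2 Inference on trees

We first state the model and the goal, and then review earlier work.

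### 2.1 Tree graphical models

Let $\mathcal T$ be a tree on $n\ge2$ nodes with degrees at most $\Delta$, where $\Delta\ge2$. Node $t$ carries a variable $X_t\in\mathcal X$ with marginal $\nu_t$. A kernel $0\le k\le1$ with feature map $\varphi$ into an RKHS $\mathcal F$ defines $d(x,x')=\|\varphi(x)-\varphi(x')\|\le\sqrt2$. We take $(\mathcal X,d)$ to be a compact metric space. Let $N(\alpha)$ be the least number of Borel sets of diameter at most $\alpha$ that partition it.

**Assumption 1** *The variables are Markov on $\mathcal T$. On each edge, $(X_s,X_t)$ has a density $\rho_{st}>0$ with respect to $\nu_s\otimes\nu_t$, and $\log\rho_{st}$ is $\Lambda$-Lipschitz in each argument, where $\Lambda\ge1$.*

The likelihood operator of Song et al. (2010) represents $\rho_{st}$ in $\mathcal F\otimes\mathcal F$. If its norm is at most $C$ and $\rho_{st}\ge1/C$, the assumption holds with $\Lambda=C^2$. Edges may all differ, and they may be arbitrarily weak or of deficient rank. Ising trees above the Kesten–Stigum threshold are included, and there the leaves remain informative about the root at every depth (Evans et al., 2000).

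### 2.2 Belief propagation

Root the tree at the target node $r$. Write $\pi(t)$ for the parent of $t$ and $\mathcal T_t$ for the subtree rooted at $t$. For an evidence set $\mathcal L$, exact belief propagation gives the belief embedding and risk

$$\mu_{\mathcal L}=\mathbb E[\varphi(X_r)\mid X_{\mathcal L}],\qquad \mathcal R(\mathcal L)=\mathbb E\|\varphi(X_r)-\mu_{\mathcal L}\|^2 .$$

The learner knows $\mathcal T$ and $\mathcal L$, and has $m$ i.i.d. training pairs for each edge, drawn independently across edges. On a fresh draw of the variables it sees $X_{\mathcal L\cup\mathcal S}$. The set $\mathcal S$ contains each node independently with probability $\varepsilon\in(0,1/2]$ and is independent of the variables. We seek an output $\hat\mu$ with

$$\mathbb E\|\varphi(X_r)-\hat\mu\|^2\le \mathcal R(\mathcal L)+\varepsilon. \tag{1}$$

Several lines of work bear on this problem. Kernel belief propagation has been extended to loopy graphs (Song et al., 2011), and optimal rates are known for a single conditional embedding (Li et al., 2022). These results do not stop errors from accumulating. Learning the whole joint law controls the accumulation, but takes about $n$ samples even on finite domains (Bhattacharyya et al., 2021; Daskalakis & Pan, 2021). Bresler & Karzand (2020) and Boix-Adserà et al. (2021) need only $O(\log n)$ samples, for zero-field Ising trees and small evidence sets.

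Stability at all depths is known under further conditions. Ihler et al. (2005) require messages to contract. Mossel et al. (2013) use linear estimators with inexact parameters in the Kesten–Stigum regime. Hopkins & Li (2024) and Clancy et al. (2025) treat corrupted leaves and inexact parameters, respectively, for symmetric binary models well above that threshold. We know of no earlier guarantee like (1) for general edges with $m$ independent of $n$.

Our approach is to control the *law* of each message, without requiring its value to be close to the exact message. Several ingredients are borrowed. Randomly revealed nodes, and averaging over their rate, appear in Montanari (2008) and Abbe et al. (2021). Quantized messages for known binary models are analyzed by Jain et al. (2019), and through channel comparison (Blackwell, 1953) by Gu et al. (2020). First-order cancellation is the principle behind orthogonal scores (Chernozhukov et al., 2018), and we implement it with the complex Riesz product of Salem & Zygmund (1947). The new step is a bounded correction, computed from the test instance, that can be applied recursively on any tree of bounded degree.

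## 3 Edge estimates

Put $B=e^{3\Lambda}$. Call a channel $V$ *regular* if $V(\cdot|x)\le e^{2\Lambda d(x,x')}V(\cdot|x')$ as measures. This implies $V(\cdot|x)\le B\,V(\cdot|x')$, and it is preserved by further processing of the output. The edge channel

$$P_t(dy|x)\propto\rho_{\pi(t)t}(x,y)\,\nu_t(dy)$$

is regular, and its density with respect to $\nu_t$ lies in $[1/B,B]$.

Partition $\mathcal X$ into $K$ Borel cells and identify each cell with one of its points. Let $\mathcal Z$ be the set of these points, $[x]$ the cell of $x$, and $Z_t=[X_t]$. Our estimates are a regular channel $Q_t$ on $\mathcal Z$ for each $t\ne r$, and a law $Q_r$ on $\mathcal Z$.

To compare them with the truth, we *lift* a cell at node $t$ by drawing from $\nu_t$ conditioned on that cell. A null cell lifts to its representative. Let $\tilde Q_t(\cdot|x)$ be the lift of $Q_t(\cdot|[x])$, and $\tilde Q_r$ the lift of $Q_r$. Given nonrandom Borel sets $G_t$ of typical states, define

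$$\delta_t=\sup_{x\in G_{\pi(t)}}\Big\{\mathrm{TV}\big(P_t(\cdot|x),\tilde Q_t(\cdot|x)\big)+P_t(G_t^c|x)\Big\},\qquad \delta_r=\mathrm{TV}(\nu_r,\tilde Q_r)+\nu_r(G_r^c).$$

The estimates are **$\delta$-accurate** if the cells have diameter at most $\delta$, the $Q_t$ with $t\neq r$ are independent, and $\mathbb E\delta_t\le\delta$ at every node for some choice of the $G_t$. Estimates are always independent of the test instance. They may be nonrandom, so systematic errors are allowed.

Let $\hat p(z,z')$ be the empirical table of $(Z_{\pi(t)},Z_t)$, with row sums $\hat p(z)$. For cells of diameter at most $w$, we solve the linear program

$$Q_t\in\arg\min_{Q\text{ regular}}\ \max_z\Big\{\|\hat p(z,\cdot)-\hat p(z)Q(\cdot|z)\|_1-4\Lambda w\,\hat p(z)\Big\}. \tag{2}$$

We take $Q_r$ to be the empirical law of $Z_r$ on one incident edge. All theorems are proved in the supplement.

**Theorem 1** *Under Assumption 1, let $\delta\in(0,1)$, $w=\delta/(14\Lambda+2B)$ and $K=N(w)$. If $m\ge(8K^2/(w\delta))^2$, the estimates (2) are $\delta$-accurate.*

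## 4 Quantized messages

We now define a finite-alphabet version of belief propagation for the estimated model. It specifies the law that each message ought to have.

### 4.1 Constants and coins

Table 1 lists the constants in the order they are chosen. None depends on $n$ or $K$.

Table 1: Constants

| role | value |
|---|---|
| slack per edge | $\beta=\varepsilon/(4\Delta)$ |
| tolerated local error | $\tau=\beta\big/\big(2B^2N(\beta/(8\Lambda B))\big)$ |
| coin rate, quantization scale | $\kappa=\tau/3,\quad \alpha=\tau/(15\Lambda)$ |
| message alphabet | $\mathcal A=(\mathbb Z\cap[-3/\alpha-1,\,3/\alpha])^{N(\alpha)}$, of size $A$ |
| block depth, block size | $b=\lceil 32B^{\Delta+1}A^3\kappa^{-5}\rceil,\quad D=\Delta^{b+1}$ |
| message error, edge error | $\eta=1/(2D^2),\quad \delta=\eta/(24D^2)$ |

Each node has three independent coins. Its *reading* coin fires with probability $\varepsilon/4$, and its *noise* and *audit* coins each fire with probability $\kappa$. The probability $q$ that at least one fires is at most $\varepsilon$. At each node of $\mathcal S$, with probability $q/\varepsilon$, we toss the coins conditioned on at least one firing. In all other cases none fires. The coins then have the stated law, and a node's state is available whenever one of its coins fires.

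### 4.2 The reference protocol

Let $\mathbb Q$ denote probability in the finite Markov tree with the estimated channels. Conditioning on the state at the top of a subtree means starting the chain there. The *input* $I_t$ of a node $t\neq r$ is $Z_t$ if $t\in\mathcal L$ or its reading coin fires. Otherwise it is the tuple, possibly empty, of its children's messages.

The likelihood $\ell_i(z)=\mathbb Q(I_t=i\mid Z_{\pi(t)}=z)$ either vanishes identically or has a $2\Lambda$-Lipschitz logarithm. Fix $z_0\in\mathcal Z$. Partition $\mathcal X$ into $N(\alpha)$ sets of diameter at most $\alpha$, and choose $z_j\in\mathcal Z$ in the $j$th set, with $z_j=z_0$ if there is no such point. Define

$$\mathrm{code}_t(i)=\Big(\Big\lfloor\frac{\log\ell_i(z_j)-\log\ell_i(z_0)}{\Lambda\alpha}\Big\rfloor\Big)_{j=1}^{N(\alpha)}\in\mathcal A,$$

with code zero when $\ell_i\equiv0$. The *reference message* $M_t$ is $\mathrm{code}_t(I_t)$, unless the noise coin of $t$ fires, in which case it is uniform on $\mathcal A$. Its law $H_t(a|z)=\mathbb Q(M_t=a\mid Z_t=z)$ is computed in one upward pass.

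## 5 BP with self-correcting messages

On real data the reference messages need not have laws close to $H_t$. We construct corrected messages $M_t^*$ that do. If $t$ is a leaf or lies in $\mathcal L$, set $M_t^*=M_t$. At any other node $t\ne r$ there are three steps.

First, we choose a level at which to audit. Let $F$ be the code at $t$ of the tuple of its children's messages. For a strict descendant $u$, define the influence

$$J_{u,a}(z,z',a')=\mathbb Q(F=a\mid Z_t=z,Z_u=z',M_u=a')-\mathbb Q(F=a\mid Z_t=z,Z_u=z'),$$

taken as zero if $z'$ cannot be reached from $z$. Let $\omega_u$ be the maximum of $|J_{u,a}|$ over $a$ and all arguments. Among the depths $1,\dots,b$ below $t$, choose one whose set $U$ of nodes minimizes $\sum_{u\in U}\omega_u^2$. The set $U$ may be empty.

Second, we feed the corrected messages $M_u^*$, $u\in U$, into the reference protocol and run it up to $t$. This produces $F$.

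Third, we estimate the bias of $F$ from the audited nodes. With $\lambda=\kappa/(4A)$ and $\mathrm i^2=-1$, let

$$g_{u,a}=\frac{\mathbf 1\{\text{audit coin of }u\text{ fires}\}}{\kappa}\,J_{u,a}(Z_t,Z_u,M_u^*),\qquad h_a=\lambda\,\mathrm{Im}\prod_{u\in U}\Big(1+\frac{\mathrm i\,g_{u,a}}{\lambda}\Big), \tag{3}$$

and $\bar h_a=h_a-A^{-1}\sum_{a'}h_{a'}$. The product has the same first-order response as $\sum_ug_{u,a}$, and it is uniformly small. Put $c_\varepsilon=(1-\kappa)(1-\varepsilon/4)$. If the noise coin of $t$ fires, send

$$M_t^*=a\quad\text{with probability}\quad \frac1A-\frac{c_\varepsilon}{\kappa}\,\bar h_a . \tag{4}$$

If it does not, send $\mathrm{code}_t(Z_t)$ when the reading coin fires, and $F$ otherwise.

For fixed estimates, let $H_t^*(\cdot|x)$ be the law of $M_t^*$ given $X_t=x$ in the true model. Put

$$e_t=\sup_{x\in G_t}\|H_t^*(\cdot|x)-H_t(\cdot|[x])\|_1 .$$

**Theorem 2** *Under Assumption 1, with degrees at most $\Delta$ and the constants of Table 1, (4) is a probability distribution. If the estimates are $\delta$-accurate, then $\mathbb E\,e_t\le\eta$ for every $t\ne r$.*

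**Algorithm:** Algorithm 1 collects these steps. Each node looks at most $b$ levels down, so the cost is $O(n)$ operations for fixed $\varepsilon,\Delta,\Lambda,\mathcal X,k$ and $K$.

> **Algorithm 1** Self-correcting belief propagation
>
> **In:** estimates $Q_t$, root $r$, sets $\mathcal L,\mathcal S$, values $X_{\mathcal L\cup\mathcal S}$. **Out:** embedding $\hat\mu$.
>
> 1. If $r\in\mathcal L$, return $\varphi(X_r)$.
> 2. Generate the coins from $\mathcal S$.
> 3. For each $t\ne r$, from the leaves upward, compute $\mathrm{code}_t$, $H_t$ and $M_t^*$.
> 4. Return $\hat\mu=\mathbb E_{\mathbb Q}[\varphi(Z_r)\mid M_c=M_c^*\text{ for all children }c\text{ of }r]$.

**Sample complexity:** We can now state the main result.

**Theorem 3** *Let Assumption 1 hold on a tree of any size with degrees at most $\Delta$, and let each node be revealed independently with probability $\varepsilon$. If the estimates are $\delta$-accurate, with $\delta$ as in Table 1, Algorithm 1 satisfies (1) for every evidence set $\mathcal L$. Hence there is a number $m_0=m_0(\varepsilon,\Delta,\Lambda,\mathcal X,k)$ such that $m_0$ training pairs per edge suffice for every such tree, root and evidence set.*

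There is no factor $\log n$: the algorithm tolerates the small proportion of edges whose samples are misleading. Table 1 and Theorem 1 give $m_0\le\exp(\varepsilon^{-C})$ on a finite domain, and $m_0\le\exp\exp(\varepsilon^{-C})$ when $N(\alpha)$ is polynomial in $1/\alpha$. Here $C$ depends on $\Delta,\Lambda,\mathcal X,k$. On a finite domain, the theorem also says that arbitrary fixed errors of size $\exp(-\varepsilon^{-C})$ in *every* transition matrix can be tolerated, as long as the estimates are regular.

## 6 Applications

We apply Theorem 3 to randomly missing evidence and to unknown trees.

### 6.1 Evidence missing at random

Let $\mathcal O_p$ consist of an arbitrary fixed set of nodes, together with each other node independently with probability $p$. No additional nodes are revealed now, and the target is the exact belief given everything observed.

**Theorem 4** *Under Assumption 1, with degrees at most $\Delta$ and $m_0$ pairs per edge, there is an estimator $\hat\mu_p$, using $p$ and $X_{\mathcal O_p}$, such that for every root*

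$$\int_0^1\mathbb E\|\hat\mu_p-\mu_{\mathcal O_p}\|^2\,dp\le4\varepsilon .$$

The error is therefore at most $2\sqrt\varepsilon$ outside a set of rates of measure $2\sqrt\varepsilon$. This set may depend on the model, the root and the fixed evidence.

### 6.2 Unknown trees

Very weak edges cannot be identified from few samples, but we can afford to omit them. We use a thresholded spanning forest, as Bresler & Karzand (2020) do for Ising models.

**Theorem 5** *Let Assumption 1 hold on an unknown tree with degrees at most $\Delta$. Given $C\log(n/\gamma)$ i.i.d. joint samples, where $C=C(\varepsilon,\Delta,\Lambda,\mathcal X,k)$, one can compute a forest and edge estimates with the following property. With probability at least $1-\gamma$, Algorithm 1, run on the component of the root, satisfies (1) conditionally on the training data for all roots and all evidence sets.*

## 7 Lower bounds

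We next examine the hypotheses and the constants of Theorem 3.

**Theorem 6** *Let $\mathcal X=[0,1]$ and $k(x,x')=e^{-(x-x')^2}$. Consider any method that satisfies (1) for all models in the class described.*

*(a) Under Assumption 1 with $\Delta=3$ and a suitable absolute $\Lambda$, a sample size valid for all trees must satisfy $m\ge\exp(c/\sqrt\varepsilon)$ for small $\varepsilon$. On a two-point domain, a method given only $\delta$-accurate estimates needs $\delta\le\exp(-c/\sqrt\varepsilon)$. Here $c>0$ is absolute.*

*(b) Suppose $\mathcal S=\emptyset$. For every $\xi\in(0,1)$ there are $\Lambda,\varepsilon,c>0$ such that, under Assumption 1, $m\ge cn^{1-\xi}$ is needed on arbitrarily large trees with $\Delta=3$.*

*(c) For small $\varepsilon$, no finite $m$ is valid for all trees if the degree bound is dropped. The same holds with $\Delta=3$ and four states if positivity is weakened to $0\le\rho_{st}\le2$.*

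On two points, with this $\Delta$ and $\Lambda$, the largest tolerable edge error is thus $\exp(-\varepsilon^{-\Theta(1)})$. Our last result shows that revealed nodes alone do not make the usual algorithms stable.

**Theorem 7** *Take the zero-field Ising model on a complete $q$-ary tree, with $q=10^4$ and edge correlation $8/q$. Observe each node independently with probability $p\in[1/4,1/2]$. For $\lambda\in(0,1/10]$, run either*

*(i) exact belief propagation with every transition probability into $+1$ lowered by $\lambda$, or*

*(ii) kernel belief propagation with exact covariance operators, ridge parameter $\lambda$, and Gram matrix $\mathrm{diag}(1,1/2)$ on $(+1,-1)$.*

*If the depth is at least $C\log(1/\lambda)$, for an absolute constant $C$, the mean of the normalized root belief has expected absolute error at least $1/32$.*

## 8 Conclusion

For trees of bounded degree with positive, log-Lipschitz edge density ratios on a compact domain, randomly revealing a small fraction of the nodes makes inference fault tolerant. The worst-case number of pairs needed per edge drops from nearly $n$ or more to a constant. Two questions remain open. On continuous domains our upper bound is doubly exponential in a power of $1/\varepsilon$, while our lower bound is singly exponential. We also do not know whether noisy measurements can replace the exactly revealed nodes.

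---

# Supplementary Material

## 1 Preliminary results

For a Markov kernel $\Psi$ and a channel $V$, we write $\Psi V$ for $V$ followed by $\Psi$. We repeatedly use the fact that probability measures with $P\ge e^{-a}P'$ satisfy $\mathrm{TV}(P,P')\le a$.

**Lemma 1** *Fix the estimates, a node $t$, and $x\in G_t$. Let $\mathcal B$ be a set of strict descendants of $t$ with $\mathcal B\cup\{t\}$ connected. The true and lifted chains started at $X_t=x$ can be coupled so that, with probability at least $1-\sum_{v\in\mathcal B}\delta_v$, they agree and lie in $G_v$ at every $v\in\mathcal B$.*

**Proof** Use maximal couplings from the top down. If no failure has yet occurred, the probability of one at $v$ is at most $\delta_v$. ■

**Lemma 2** *Under $\mathbb Q$, condition $I_t$ on any code of positive probability. The resulting laws for parent states $z$ and $z_0$ are within $5\Lambda\alpha$ in total variation.*

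**Proof** Put $f_i=\log(\ell_i/\ell_i(z_0))$, and choose $z_j$ within distance $\alpha$ of $z$. If $i,i'$ share a code, then $|f_i(z_j)-f_{i'}(z_j)|\le\Lambda\alpha$, so $|f_i(z)-f_{i'}(z)|\le5\Lambda\alpha$. The conditional law under $z$ is the one under $z_0$ reweighted by $e^{f_i(z)}$. Their ratio is therefore at least $e^{-5\Lambda\alpha}$. ■

The next lemma turns an additive error into an exact domination.

**Lemma 3** *Let $V,O$ be regular channels with $\mathrm{TV}(V(\cdot|x),O(\cdot|x))\le\tau$ for all $x$ in a set $G$. There is a Markov kernel $\Psi$ with $(1-\beta)\Psi V(\cdot|x)\le O(\cdot|x)$ for all $x\in G$.*

**Proof** Choose $x_1,\dots,x_N\in G$, with $N\le N(\beta/(8\Lambda B))$, so that every $x\in G$ is within $\beta/(8\Lambda B)$ of some $x_i$. Put $a=\beta/(4B)$. Let $f_i\in[0,1]$ be the density of the minimum measure $V(\cdot|x_i)\wedge O(\cdot|x_i)$ with respect to $V(\cdot|x_i)$. The kernel $\Psi$ keeps its input $y$ with probability $e^{-2a}\min_if_i(y)$. Otherwise it draws from $O(\cdot|x_1)$.

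For $x\in G$ and a nearest $x_i$, the kept measure is at most

$$e^{-2a}f_iV(\cdot|x)\le e^{-a}f_iV(\cdot|x_i)\le e^{-a}O(\cdot|x_i)\le O(\cdot|x).$$

The probability of not keeping the input is at most

$$2a+\sum_i\int(1-f_i)\,dV(\cdot|x)\le2a+BN\tau\le\beta/B .$$

Since $O(\cdot|x_1)\le B\,O(\cdot|x)$, we get $\Psi V(\cdot|x)\le(1+\beta)O(\cdot|x)$. Finally, $(1-\beta)(1+\beta)\le1$. ■

## 2 Proof of Theorem 1

Let $p$ be the true table on the edge above $t$, and let $\zeta=\|\hat p-p\|_1$. Let $Q^\circ(\cdot|z)$ be the law of the cell under $P_t(\cdot|z)$. This channel is regular. By regularity of $P_t$,

$$\|p(z,\cdot)-p(z)Q^\circ(\cdot|z)\|_1\le4\Lambda w\,p(z).$$

As $4\Lambda w\le1$, the objective in (2) is at most $3\zeta$ at $Q^\circ$, and hence at $Q_t$. Write $y_z=\|Q_t(\cdot|z)-Q^\circ(\cdot|z)\|_1\le2$. The triangle inequality gives $\hat p(z)(y_z-8\Lambda w)_+\le6\zeta$, so $p(z)(y_z-8\Lambda w)_+\le8\zeta$.

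Let $G_v$ be the union of the cells with $\nu_v$-mass at least $w/K$. Then $\nu_v(G_v^c)\le w$ and $P_t(G_t^c|x)\le Bw$. For $x\in G_{\pi(t)}$ and $z=[x]$, we have three bounds in total variation:

- $P_t(\cdot|x)$ is within $2\Lambda w$ of $P_t(\cdot|z)$.
- $P_t(\cdot|z)$ is within $\Lambda w$ of the lift of $Q^\circ(\cdot|z)$, because $\rho(z,\cdot)$ varies by a factor at most $e^{\Lambda w}$ on a cell.
- That lift is within $y_z/2\le4\Lambda w+4K\zeta/w$ of $\tilde Q_t(\cdot|x)$.

Therefore

$$\delta_t\le(7\Lambda+B)w+4K\zeta/w. \tag{S1}$$

The same bound covers $\delta_r\le\zeta+w$. Finally, $\mathbb E\zeta\le\sum_{z,z'}\sqrt{p(z,z')/m}\le K/\sqrt m$, so each term of (S1) has mean at most $\delta/2$. The $Q_t$ are independent because their samples are. ■

## 3 Proof of Theorem 2

We first bound the correction, then show that it cancels the first-order error, and then solve the resulting recursion. If $t$ is a leaf or lies in $\mathcal L$, then $e_t=0$. Fix any other $t\neq r$. The estimates are held fixed until the end of Part 3.

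**Part 1: the correction is small.** Under $\mathbb Q$, condition on the vector $Z$ of states of the strict descendants of $t$. Let $\xi_u$ be the uniform symbol sent by $u$ if its noise coin fires, and a blank otherwise. Given $Z$, the variable $F$ is a function of the $\xi_u$ and the reading coins, which are all independent.

Let $o_{u,a}(Z)$ be the maximum minus the minimum of $\mathbb Q(F=a\mid Z,\xi_u=a')$ over $a'\in\mathcal A$. The subtree $\mathcal T_u$ affects $F$ only through $M_u$. This probability therefore equals $\mathbb Q(F=a\mid Z,M_u=a')$, and it depends only on states outside $\mathcal T_u$.

Each value $\xi_u=a'$ has probability $\kappa/A$. Given $Z$, the variance of $\mathbb Q(F=a\mid Z,\xi_u)$ is thus at least $\kappa\,o_{u,a}^2/(2A)$. Centered functions of different $\xi_u$ are orthogonal, so Bessel's inequality gives

$$\sum_u\sum_ao_{u,a}(Z)^2\le\frac{2A}{\kappa}\sum_a\mathrm{Var}(\mathbf 1\{F=a\}\mid Z)\le\frac{2A}{\kappa}.$$

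Given $Z_u$, the message $M_u$ is independent of the states outside $\mathcal T_u$. Hence $|J_{u,a}(z,z',a')|\le\mathbb E_{\mathbb Q}[o_{u,a}\mid Z_t=z,Z_u=z']$.

By regularity, conditioning on $Z_u=z'$ multiplies the law of the states outside $\mathcal T_u$ by at most $B$. Changing $Z_t$ from $z_0$ to $z$ multiplies the law of $Z$ by at most $B^\Delta$. Jensen's inequality now gives

$$\omega_u^2\le B^{\Delta+1}\sum_a\mathbb E_{\mathbb Q}[o_{u,a}^2\mid Z_t=z_0].$$

Summing over $u$ and taking the best of $b$ depths,

$$\sum_{u\in U}\omega_u^2\le\frac{2AB^{\Delta+1}}{\kappa b}\le\frac{\kappa^4}{16A^2}=\kappa^2\lambda^2 .$$

Thus $\sum_ug_{u,a}^2\le\lambda^2$ for every outcome, and

$$|h_a|\le\lambda\prod_u(1+g_{u,a}^2/\lambda^2)^{1/2}\le2\lambda .$$

It follows that $|\bar h_a|\le\kappa/A$. Since $\sum_a\bar h_a=0$, (4) is a probability distribution.

**Part 2: cancellation.** Fix $x\in G_t$ and put $z=[x]$. Let $\mathcal B$ be the set of strict descendants of $t$ down to and including the chosen depth, so that $|\mathcal B|\le D$.

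Define $\Phi(Z_{\mathcal B},M_U)\in\mathbb R^{\mathcal A}$ by averaging $\mathbf 1\{F=a\}-\bar h_a$ over the randomness used strictly between $t$ and $U$ and over the audit coins of $U$. None of this randomness is used by the messages $M_u^*$, $u\in U$. We have $\|\Phi\|_1\le1+\kappa\le2$.

Start $\mathbb Q$ at $Z_t=z$, with reference messages on $U$. Given $Z_{\mathcal B}$, the $g_{u,a}$ for $u\in U$ are independent with mean zero. Expanding (3) gives

$$\mathbb E_{\mathbb Q}[h_a\mid Z_{\mathcal B}]=0,\qquad \mathbb E_{\mathbb Q}[h_a\mid Z_{\mathcal B},M_u]=J_{u,a}(z,Z_u,M_u).$$

Both identities also hold for $\bar h_a$, since $\sum_aJ_{u,a}=0$. By the second identity and the definition of $J$,

$$\mathbb E_{\mathbb Q}[\Phi\mid Z_u,M_u=a']\ \text{ does not depend on }a'. \tag{S2}$$

By the first identity and the definition of $M_t^*$,

$$H_t^*(\cdot|x)-H_t(\cdot|z)=c_\varepsilon\Big(\mathbb E[\Phi(Z_{\mathcal B},M_U^*)\mid X_t=x]-\mathbb E_{\mathbb Q}\Phi\Big). \tag{S3}$$

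**Part 3: the recursion.** Given $X_{\mathcal B}$, the $M_u^*$ are independent with laws $H_u(\cdot|Z_u)+E_u(\cdot|X_u)$. Here $\sum_{a'}E_u(a'|X_u)=0$, and $\|E_u\|_1\le e_u$ when $X_u\in G_u$.

Put $s=\sum_{v\in\mathcal B}\delta_v$. By Lemma 1, replacing the law of $X_{\mathcal B}$ by the lifted chain changes (S3) by at most $4s$ in $\ell_1$. In the lifted chain, $Z_{\mathcal B}$ has its $\mathbb Q$-law, and $X_u$ is independent of $Z_{\mathcal B}$ given $Z_u$. Now write

$$\bigotimes_u(H_u+E_u)=\bigotimes_uH_u+\sum_uE_u\otimes\bigotimes_{v\ne u}H_v+\mathrm{Rem}.$$

The first term integrates $\Phi$ to $\mathbb E_{\mathbb Q}\Phi$. Conditioning on $X_u$, the $u$th term of the sum contributes

$$\mathbb E\sum_{a'}E_u(a'|X_u)\,\mathbb E_{\mathbb Q}[\Phi\mid Z_u,M_u=a']=0$$

by (S2). For the remainder, order $U$ and telescope:

$$\mathrm{Rem}=\sum_u\Big(\bigotimes_{v<u}(H_v+E_v)-\bigotimes_{v<u}H_v\Big)\otimes E_u\otimes\bigotimes_{v>u}H_v .$$

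The products inside the parentheses are probability measures, so $\|\mathrm{Rem}\|_1\le\sum_{v<u}\|E_v\|_1\|E_u\|_1$. We also always have $\|\mathrm{Rem}\|_1\le4D$. We use this second bound when some $X_u\notin G_u$, an event of probability at most $s$. Altogether,

$$e_t\le12D\sum_{v\in\mathcal B}\delta_v+2\sum_{v<u\text{ in }U}e_ve_u .$$

Enlarge the first sum to all strict descendants within depth $b$. Enlarge the second to all pairs of distinct such descendants at a common depth. These index sets are nonrandom. Each $e_u$ depends only on the $Q_v$ with $v\in\mathcal T_u$, so the two factors in each product are independent. Induction from the leaves gives

$$\mathbb Ee_t\le12D^2\delta+D^2\eta^2=\eta .\qquad■$$

## 4 Proof of Theorem 3

Let $\mathbf Q_t=(Q_v)_{v\in\mathcal T_t}$. Given $X_{\pi(t)}=x$, let $V_t(\cdot|x)$ be the true law of $(\mathbf Q_t,M_t^*)$, and let $O_t(\cdot|x)$ be the true law of the evidence $X_{\mathcal L\cap\mathcal T_t}$. Both channels factor through $P_t$, so both are regular. We show by induction from the leaves that there are Markov kernels $\Psi_t$ with

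$$(1-\beta)\,\Psi_tV_t(\cdot|x)\le O_t(\cdot|x)\qquad\text{for all }x\in G_{\pi(t)}. \tag{S4}$$

These kernels are used only in the analysis, and may depend on the true model. We will use $\delta\le\eta$ and

$$(2\Delta+4)\eta\le\Delta^{-2b}\le1/b\le\kappa .$$

**Part 1: from a report to the evidence.** Define the *report* of $t$ to be $X_t$ if $t\in\mathcal L$ or its reading coin fires. Otherwise it is the tuple $(\mathbf Q_c,M_c^*)_c$ over the children $c$ of $t$.

If $t\in\mathcal L$, we can draw the evidence from its true conditional law given the report. If $t\notin\mathcal L$, then (S4) for the children and $(1-\beta)^\Delta\ge1-\varepsilon/4$ show that, for $y\in G_t$,

$$\bigotimes_cO_c(\cdot|y)-(1-\varepsilon/4)\bigotimes_c\Psi_cV_c(\cdot|y)$$

is a nonnegative measure of mass $\varepsilon/4$. When the report is a tuple, apply the $\Psi_c$. When it is a state $y\in G_t$, draw from this measure after normalizing it. For other states the output is arbitrary.

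The output has exactly the right conditional law whenever $X_t\in G_t$. So for $x\in G_{\pi(t)}$, the report simulates $O_t(\cdot|x)$ within $P_t(G_t^c|x)\le\delta$ in total variation.

**Part 2: from the message to a report.** Given $(\mathbf Q_t,M_t^*)$, draw an input from its $\mathbb Q$-law with parent state $z_0$, conditioned on having code $M_t^*$. If that code has probability zero, draw arbitrarily. If the input is a cell, lift it. If it is a tuple of messages, attach the $\mathbf Q_c$.

Fix $\mathbf Q_t$ and $x\in G_{\pi(t)}$. The result differs in law from the true report by at most the sum of three errors:

- The law of $M_t^*$ is within $\delta_t+e_t$ of the $\mathbb Q$-law of $M_t$ with parent state $[x]$, by Lemma 1.
- Applied to $M_t$, our draw is within $\kappa+5\Lambda\alpha$ of the $\mathbb Q$-law of $I_t$. The first term accounts for the noise coin, and the second is Lemma 2.
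- The report formed from $I_t$ is within $\delta_t+\sum_c(\delta_c+e_c)$ of the true report. To see this, apply Lemma 1 to $t$ and its children, and then couple each child's message.

Average over $\mathbf Q_t$, use Theorem 2, and compose with Part 1. We obtain a regular channel, derived from $V_t$, whose distance from $O_t$ on $G_{\pi(t)}$ is at most

$$\kappa+5\Lambda\alpha+(2\Delta+4)\eta\le\tau .$$

Lemma 3 gives (S4). The argument includes leaves, for which the products over children are empty.

**Part 3: the root.** We may assume $r\notin\mathcal L$. All predictions lie in the closed convex hull of $\varphi(\mathcal X)$. The loss therefore lies in $[0,2]$ and is $3$-Lipschitz in the state.

Consider a comparison rule that applies the $\Psi_c$ to the children of $r$ and evaluates $\mu_{\mathcal L}$ on the simulated evidence. For $X_r\in G_r$, (S4) shows that this evidence is within $\Delta\beta=\varepsilon/4$ of its true conditional law. The comparison rule thus has risk at most $\mathcal R(\mathcal L)+\varepsilon/2+2\delta$.

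Now fix all the estimates. The law of $(X_r,(M_c^*)_c)$ is within $\delta_r+\sum_c(\delta_c+e_c)$ of the lifted $\mathbb Q$-law of $(Z_r,(M_c)_c)$. This distance has mean at most $(2\Delta+1)\eta$. Replacing a state by its cell changes the loss by at most $3\delta$.

Under $\mathbb Q$, the output $\hat\mu$ has the least risk among all randomized functions of the messages, including the comparison rule. Transferring both rules between the two laws,

$$\mathbb E\|\varphi(X_r)-\hat\mu\|^2\le\mathcal R(\mathcal L)+\frac\varepsilon2+8\delta+4(2\Delta+1)\eta\le\mathcal R(\mathcal L)+\frac\varepsilon2+4\kappa\le\mathcal R(\mathcal L)+\varepsilon .$$

Theorem 1 supplies $m_0$. ■

## 5 Proof of Theorem 4

The function $R(p)=\mathbb E\,\mathcal R(\mathcal O_p)$ is nonincreasing and takes values in $[0,1]$. For $p\ge\varepsilon$, put $p'=(p-\varepsilon)/(1-\varepsilon)\ge p-\varepsilon$. Then $\mathcal O_p$ has the law of $\mathcal O_{p'}\cup\mathcal S$, with the two sets independent.

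Draw these two sets from their conditional law given the union, and run Algorithm 1 with $\mathcal L=\mathcal O_{p'}$. By orthogonality of conditional expectation and Theorem 3,

$$\mathbb E\|\hat\mu_p-\mu_{\mathcal O_p}\|^2=\mathbb E\|\varphi(X_r)-\hat\mu_p\|^2-R(p)\le R(p-\varepsilon)-R(p)+\varepsilon .$$

The integral over $[\varepsilon,1]$ is at most $2\varepsilon$. For $p<\varepsilon$, output any fixed feature vector. This contributes at most $2\varepsilon$. ■

## 6 Proof of Theorem 5

Let $\iota=\delta\tau/(8\Delta B^2)$. Choose $w\le\iota/(4\Lambda)$, and then $\zeta\le\iota/4$, so that the right side of (S1) is at most $\delta/2$ with $K=N(w)$. By Hoeffding's inequality, $C\log(n/\gamma)$ samples put all pairwise cell tables within $\zeta$ in $\ell_1$ with probability at least $1-\gamma$. Fix such a sample.

**Part 1: the forest.** Let $W_{uv}$ be the total variation distance between the law of $(X_u,X_v)$ and $\nu_u\otimes\nu_v$. Let $\hat W_{uv}$ be the same quantity for the empirical cell table. Passing to cells never increases $W$, and on an edge it lowers $W$ by at most $2\Lambda w$. Sampling changes it by at most $2\zeta$. Thus $\hat W\le W+\iota$ on all pairs, and $\hat W\ge W-\iota$ on edges.

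In either direction, an edge channel resamples from the marginal with probability $1/B$. If $u,v$ are not adjacent, every edge $e$ on their path therefore satisfies $W_{uv}\le(1-1/B)W_e$. If also $\hat W_{uv}>3B\iota$, then

$$\hat W_e\ge(1+1/B)(\hat W_{uv}-\iota)-\iota>\hat W_{uv}.$$

Take a maximum-weight spanning forest of the pairs with $\hat W>3B\iota$. By the cycle property, it consists exactly of the true edges above this threshold. Every omitted true edge has $W\le4B\iota$.

**Part 2: omitted edges.** Let $\mathcal C$ be the component of the root, and use the estimates (2) on it. For $s\in\mathcal C$, remove from $G_s$ every $x$ such that $\mathrm{TV}(P_t(\cdot|x),\nu_t)>\tau$ for some child $t\notin\mathcal C$. By Markov's inequality, this removes $\nu_s$-mass at most $4\Delta B\iota/\tau$. It therefore raises $\delta_s$ by at most $\delta/2$. The estimates, now nonrandom, are $\delta$-accurate on $\mathcal C$, so Theorem 2 applies there.

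For an omitted child $t$ of $s$, the channel $O_t$ is within $\tau$ of a constant channel on $G_s$. Lemma 3 then gives (S4) with $V_t$ carrying no information. The proof of Theorem 3 goes through with these children sending empty messages. The event we conditioned on does not depend on $r$ or $\mathcal L$. ■

## 7 Proof of Theorem 6

Auxiliary symbols in this section and the next are local. We place finite state sets at fixed points of $[0,1]$, and extend each $\log\rho$ to a Lipschitz function on $[0,1]^2$. Note that $d$ is equivalent to the Euclidean metric.

In every example $X_r$ is a uniform sign. Project $\hat\mu$ onto the line through its two feature vectors. Then (1) yields a scalar estimator $f$ of $X_r$ whose mean squared error exceeds the oracle's by at most $C_k\varepsilon$, for a constant $C_k$.

We use a standard bound from the theory of broadcasting (cf. Evans et al., 2000). In a zero-field Ising tree, for any set $O$ of nodes,

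$$\mathbb E\big[\mathbb E(X_r|X_O)^2\big]\le\sum_{v\in O}(\mathbb EX_rX_v)^2. \tag{S5}$$

To verify it, note that an edge multiplies a posterior mean by its correlation. Merging conditionally independent observations with symmetric posterior means $a,b$ gives second moment

$$\mathbb E\frac{(a+b)^2}{1+ab}=\mathbb E\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le\mathbb E(a^2+b^2).$$

The expectations are under the product of the marginals, and the middle integrand is read as $1$ when $a^2b^2=1$. Induction proves (S5).

**Part (a).** Let

$$c_0=1/5000,\qquad\gamma=\varepsilon^{1/4},\qquad h=\lfloor c_0/\sqrt\varepsilon\rfloor,\qquad b_1=2^{-h/2}/6,\qquad a_0=\sqrt{2b_1}.$$

Take a binary Ising tree of depth $h$ with edge correlation $2^{-1/2}$. Attach to each bottom spin $X_i$ a node with state $(u,u',v)\in\{\pm1\}^2\times[0,1]$, placed on four separated intervals. Given $X_i$, the variables $u$, $v$ and $uu'$ are independent. The first two are uniform, and the third has mean $4\gamma X_i$.

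This node has two leaf children $Y_i,Y_i'$, which are signs with means $u/2+a_i(v)$ and $u'/2+a_i(v)$. These leaves form $\mathcal L$. In the null model $a_i=0$. In the alternatives, with $K=(m+1)^2$ and signs $\sigma_{ij}$,

$$a_i(v)=a_0\,\sigma_{i,\lceil Kv\rceil}\sin(2\pi Kv).$$

Suppose $2\pi Ka_0\le1$. For small $\varepsilon$, all these models then satisfy Assumption 1 with an absolute $\Lambda$. We derive a contradiction.

Given the spins, $(Y_i,Y_i')$ has law $(1+yy'(\gamma X_i+b))/4$, where $b=0$ under the null and $b=b_1$ under each alternative. Put

$$W_b=\gamma2^{-h/2}\sum_i(Y_iY_i'-b).$$

Then $\mathbb EW_bX_r=\gamma^2$ and $\mathbb EW_b^2\le\gamma^2(1+\gamma^2h/2)$. So $W_b$, and hence the oracle, has error at most $1-\gamma^2+\gamma^4h/2$.

Let $f^*$ be the true posterior mean given all test observations. Each leaf pair can be simulated from a symmetric leaf with correlation $\gamma/(1-b)$. If the attached node is revealed, it and its leaves can be simulated from $X_i$. By (S5),

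$$\mathbb E(f^*)^2\le\gamma^2(1-b)^{-2}+\varepsilon(h+2).$$

By orthogonality, both $f$ and $W_b$ are within mean squared distance

$$\gamma^2\big((1-b)^{-2}-1\big)+\varepsilon(h+2)+\gamma^4h/2+C_k\varepsilon\le2c_0\gamma^2$$

of $f^*$, for small $\varepsilon$. Thus $\mathbb E(f-W_b)^2\le8c_0\gamma^2$, and $|f-W_b|<\gamma/12$ with probability at least $3/4$.

Since $W_0-W_{b_1}=\gamma/6$, these events are disjoint for the two values of $b$. The joint laws of training and test data under the null and under the uniform mixture of alternatives must therefore be at total variation distance at least $1/2$.

We now bound that distance, even with the whole test configuration revealed. The likelihood ratio factors over $i$. Take two alternatives $a,a'$ at one index, and put $I=\int aa'$. In the null expectation of the product of their likelihood ratios, each of the $2m$ training pairs on the two leaf edges contributes $1+\frac43I$. The test configuration contributes $\int(1+\frac43aa')^2$, whatever the spins and $u,u'$ are. The product is at most $\exp(\frac83(m+1)I+2a_0^4)$.

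Here $I=\frac{a_0^2}{2K}\sum_j\sigma_j\sigma_j'$. Averaging over signs and using $\cosh x\le e^{x^2/2}$ gives at most $\exp(3a_0^4)$. Over all indices,

$$1+\chi^2\le\exp(3\cdot2^ha_0^4)=e^{1/3},\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}<\tfrac12 .$$

This is a contradiction. Hence $2\pi(m+1)^2a_0>1$, so $m\ge\exp(c/\sqrt\varepsilon)$.

For the two-point statement, replace each attachment by a single leaf with mean $\gamma X_i+b$, and use it in place of $Y_iY_i'$. Supply the null model as the estimate. It is $b_1$-accurate for both values of $b$, and now $1+\chi^2\le(1+2b_1^2)^{2^h}\le e^{1/18}$. The same contradiction arises whenever $\delta\ge b_1$.

**Part (b).** Take a binary Ising tree of depth $h$ with correlation $\theta$, where $g:=2\theta^2=2^{1-\xi}$. Attach to each bottom spin a leaf $Y_i\in\mathcal L$ with correlation $\sigma_i\gamma$, where $\gamma^2=g^{-h}$ and $\sigma_i=\pm1$. For large $h$, Assumption 1 holds with $\Lambda$ depending only on $\xi$.

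The statistic $W=\gamma\theta^h\sum_i\sigma_iY_i$ has $\mathbb EWX_r=1$ and

$$\mathbb EW^2=1+\frac{\gamma^2}2\sum_{j=1}^hg^j\le C_g:=1+\frac g{2(g-1)} .$$

So the oracle's error is at most $1-1/C_g$.

Give the $\sigma_i$ independent uniform priors. Conditionally on the training data, the test law is an Ising tree with leaf correlations $\gamma\,\mathbb E[\sigma_i|\text{data}]$. Applying (S5) to a star gives $\mathbb E(\mathbb E[\sigma_i|\text{data}])^2\le m\gamma^2$. Applying it to the tree shows that every learner has average error at least

$$1-g^h\gamma^2\cdot m\gamma^2=1-mg^{-h}.$$

If $C_k\varepsilon\le1/(2C_g)$, we need $m\ge g^h/(2C_g)$. Since $n=3\cdot2^h-1$, the claim follows.

**Part (c).** Apply the argument of part (b) to a star with $j$ observed leaves of correlation $\sigma_i/\sqrt j$. The oracle's error is at most $1/2$, while the learner's average error is at least $1-\varepsilon-m/j$. Letting $j\to\infty$ proves the first claim.

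For the second, the root hands its sign to the top of a complete binary tree. Each internal node of that tree holds a uniform pair of signs whose product is the sign it received, and hands one to each child. A leaf $i\in\mathcal L$ receiving $x$ shows $(1,\sigma_ix)$ with probability $1/(2m)$, and $(0,x)$ otherwise. Every $\rho$ takes values in $\{0,2\}$, and the oracle recovers the root exactly.

Take the $\sigma_i$ uniform. Call a leaf *unreadable* if its flag is $1$ in the test instance but never in its training sample. This happens independently with probability at least $1/(4m)$. Suppose an unreadable leaf has no revealed ancestor. Flipping $\sigma_i$ and the signs handed down its path then flips $X_r$, while preserving probabilities and all observations. The learner's conditional error is therefore at least $1$.

The unrevealed nodes connected to the root form a supercritical branching process, whose generations grow without bound on survival. For small $\varepsilon$ and large depth, such a leaf thus exists with probability above $1/2$, contradicting (1). ■

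## 8 Proof of Theorem 7

Let $\theta=8/q$ and $f(x)=\operatorname{artanh}(\theta x)$. The exact posterior mean given the evidence in $\mathcal T_v$ is $x_v=X_v$ if $v$ is observed, and $x_v=\tanh\sum_cf(x_c)$ otherwise. Both algorithms compute values $y_v$ by the same recursion with a different function $\tilde f$.

In case (i), $\tilde f(y)=f(y/(1-2\lambda y))$.

In case (ii), the features are orthogonal. Up to a constant factor, regularization multiplies each message at parent state $x$ by $k(x,x)/(k(x,x)+2\lambda)$. So

$$\tilde f=f+\tfrac12\log\frac{1+4\lambda}{1+2\lambda}.$$

In both cases $\tilde f\ge f$ and $\tilde f(\pm1)\ge f(\pm1)+\theta\lambda$. We use only these inequalities, so it does not matter whether subtrees without evidence are pruned.

By induction, $y_v\ge x_v$. Let $u_j=\mathbb E(y_v-x_v)$ at height $j$. With probability at least $1/8$, a node of height one is unobserved and its first child is observed. Since $|\sum_cf(x_c)|\le16$, we get $u_1\ge c\lambda$ for an absolute $c>0$.

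Take $v$ at height $j+1$. For its children, put

$$d_c=\theta\,(y_c-x_c)\min\{1,1/(64u_j)\}\in[0,2\theta],\qquad S=\sum_cf(x_c).$$

We have $f'\ge\theta$ and $\tanh'(s)\ge1-|s|$. When $v$ is unobserved, it follows that

$$y_v-x_v\ge\sum_cd_c\Big(1-|S|-\sum_{c'}d_{c'}\Big).$$

Given $X_v$, the children's subtrees are independent. We have $|f(x_c)|\le2\theta$, and by symmetry $|\mathbb E[f(x_c)|X_v]|\le2\theta^2$. Also $\mathbb E[d_c|X_v]\le2\,\mathbb Ed_c\le\theta/32$. Conditionally on $X_v$ and on the subtree of $c$, the parenthesis thus has mean at least

$$1-4\theta-(2q\theta^2+2\theta\sqrt q)-q\theta/32\ge\tfrac12 .$$

Therefore

$$u_{j+1}\ge(1-p)\cdot\tfrac12\,q\theta\min\{u_j,1/64\}\ge2\min\{u_j,1/64\}.$$

After $O(\log(1/\lambda))$ levels we have $u_j\ge1/32$, and this persists at every greater height. ■
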